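\documentclass{article}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\fkl}{f_{\mathrm{KL}}}
\newcommand{\Dkl}{D_{\mathrm{KL}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{On the Breakdown Point of Density Band Tests \\ under $f$-Divergence Ball Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the likelihood ratio test that results from applying the single sample least favorable distributions of two $f$-divergence balls to repeated observations. The test is known to be minimax optimal for a pair of equivalent density bands. It is shown that on the balls themselves its worst-case error probability can tend to one, whatever the threshold, although the balls are disjoint and correctly specified. The smallest radius at which this can happen, relative to the squared Hellinger distance of two close nominals, is called the breakdown point. For every smooth, strictly convex $f$, the breakdown point is determined up to universal constants. It is positive if and only if $f$ grows at least like $x\log x$, it never exceeds $1/2$, and it equals $1/2$ for the Kullback--Leibler divergence.
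\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A robust test is meant to decide reliably between two hypotheses when the distribution under each of them is only known to belong to an \emph{uncertainty set}. For several classic models, one pair of \emph{least favorable distributions} solves this problem for all sample sizes. This is the case for $\varepsilon$-contamination \cite{Huber1965}, for 2-alternating capacities \cite{HuberStrassen1973}, and for density bands \cite{Kassam1981,Fauss2016}.

For $f$-divergence balls the situation is different. Minimax optimal tests for a single observation were derived by Levy \cite{Levy2009} and by G\"ul and Zoubir \cite{Gul2016,Gul2017}, but they do not remain minimax optimal when the likelihood ratios of several observations are multiplied \cite{Gul2017}. Tests with optimal worst-case error exponents have a different form \cite{Gul2026}. Fau\ss{}, Zoubir, and Poor \cite{Fauss2018} gave a justification for using the single sample solution nonetheless. They showed that its least favorable distributions are also least favorable, for all sample sizes, for a pair of \emph{equivalent density bands}; see also \cite{Fauss2021}. The resulting test is called the \emph{band test} in what follows.

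This justification replaces the uncertainty model. A user who specified two balls, however, presumably expects the data to come from these balls. The question addressed here is how much protection the band test still offers on the sets from which it was derived.

Two related failures of likelihood ratio tests are known. First, the nominal test is not robust against small deviations in Hellinger distance, which is the reason for using bounded statistics in that setting \cite{LeCam1986,Modak2025}. Second, Huber's clipped test can fail completely if the contamination ratio is slightly underestimated \cite{Vallinayagam2026}. In both cases the test was not designed for the deviations that occur. By contrast, the band test is designed with the correct divergence and the correct radii. To the best of our knowledge, no general criterion for its failure has been given.

In this paper, it is shown that the band test can fail completely for every smooth, strictly convex divergence, and the radii at which this becomes possible are quantified. The answer is governed by the largest multiple of the Kullback--Leibler (KL) generator that lies below $f$. For KL balls, the exact constant is obtained, without any assumptions on the symmetry or the tails of the nominals.

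Section~\ref{sec:detection} recalls the single sample solution and the band test. The breakdown point is defined in Section~\ref{sec:breakdown}. Section~\ref{sec:main_result} contains the main result and its proof, and Section~\ref{sec:discussion} discusses its consequences. The paper closes with a Gaussian example in Section~\ref{sec:example}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Divergence Balls and the Band Test}
\label{sec:detection}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

All distributions have densities with respect to a $\sigma$-finite measure $\mu$. Densities are denoted by lower case letters, and relations between them hold almost everywhere. The nominals $P_0\neq P_1$ have positive densities, and their squared Hellinger distance is
\begin{equation*}
  \Delta=\frac12\int(\sqrt{p_1}-\sqrt{p_0})^2\dd\mu=1-\int\sqrt{p_0p_1}\dd\mu .
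\end{equation*}

A function $f$ is called \emph{admissible} if it is twice continuously differentiable on $(0,\infty)$ with $f''>0$ and
\begin{equation}
  \label{eq:normalization}
  f(1)=f'(1)=0,\qquad f''(1)=1 .
\end{equation}
The value $f(0)\in(0,\infty]$ is defined as a limit. The conditions \eqref{eq:normalization} only fix the unit in which radii are measured. The KL divergence $\Dkl$ is generated by $\fkl(x)=x\log x-x+1$, which satisfies
\begin{equation}
  \label{eq:kl_bounds}
  (\sqrt x-1)^2\le\fkl(x)\le(x-1)^2 .
\end{equation}
The uncertainty sets are the balls
\begin{equation*}
  \mathcal P_i=\{H: D_f(H\Vert P_i)\le\varepsilon_i\},\qquad
  D_f(H\Vert P)=\int f(h/p)\,p\dd\mu ,
\end{equation*}
with $\varepsilon_0,\varepsilon_1>0$. The larger radius is denoted by $\varepsilon$.

A triplet $(\delta^*,Q_0,Q_1)$ is \emph{single sample minimax optimal} if it is a saddle point of $E_{H_0}[\delta]+E_{H_1}[1-\delta]$, where $H_i\in\mathcal P_i$ and $\delta(x)\in[0,1]$ is the probability of deciding for $\mathcal P_1$. Thus both errors are weighted equally in the design, as in \cite{Levy2009} and in the example of \cite{Fauss2018}. A pair of disjoint balls that admits a saddle point is referred to as a \emph{model}. If $f(x)/x\to\infty$, the balls are weakly compact in $L^1(\mu)$ and a saddle point always exists.

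The saddle point satisfies the following Karush--Kuhn--Tucker conditions \cite{Fauss2018}. There are $\nu_0,\nu_1>0$ and $\eta_0,\eta_1\in\mathbb R$ such that
\begin{equation}
  \label{eq:kkt}
  \begin{gathered}
    \delta^*=\nu_0f'(q_0/p_0)+\eta_0,\qquad
    1-\delta^*=\nu_1f'(q_1/p_1)+\eta_1,\\
    \delta^*=1\ \text{ on }\{q_1>q_0\},\qquad
    \delta^*=0\ \text{ on }\{q_1<q_0\}.
  \end{gathered}
\end{equation}
Degenerate cases do not occur. Indeed, since $P_0$ is strictly feasible, there are multipliers $\nu_0\ge0$ and $\eta_0$ such that $q_0/p_0$ maximizes $(\delta^*-\eta_0)y-\nu_0f(y)$ over $y\ge0$. If $\nu_0=0$, then $Q_0$ is concentrated where $\delta^*$ is maximal, which contradicts $E_{Q_1}[\delta^*]>E_{Q_0}[\delta^*]$. Hence $q_0/p_0$ is a nondecreasing function of $\delta^*$. It is positive on the non-null set $\{q_1<q_0\}$, where $\delta^*=0$, and therefore everywhere. The same reasoning applies to $q_1$.

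Conversely, \eqref{eq:kkt} and $D_f(Q_i\Vert P_i)=\varepsilon_i$ are sufficient for a saddle point. By convexity, every $H\in\mathcal P_0$ satisfies
\begin{equation*}
  \int\delta^*(h-q_0)\dd\mu\le\nu_0\bigl(D_f(H\Vert P_0)-\varepsilon_0\bigr)\le0 ,
\end{equation*}
and likewise for $\mathcal P_1$. The first inequality is strict unless $H=Q_0$, so that the least favorable distributions are unique.

Let $a_i<1<b_i$ be the smallest and the largest value of $q_i/p_i$. The equivalent density bands are the sets $\{H:a_ip_i\le h\le b_ip_i\}$. Define
\begin{equation*}
  Z=\log\frac{p_1}{p_0},\qquad L=\log\frac{q_1}{q_0},\qquad U=Z-L .
\end{equation*}
The band test for $N$ observations compares $S_N=\sum_{n=1}^NL(X_n)$ to a threshold. According to \cite{Fauss2018}, it is minimax optimal for the equivalent bands.

By \eqref{eq:kkt}, $U$ is an increasing function of $\delta^*$ and takes values between $u=\log(a_0/b_1)<0$ and $v=\log(b_0/a_1)>0$. Moreover,
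\begin{equation}
  \label{eq:regions}
  L<0\ \Rightarrow\ U=u,\qquad L>0\ \Rightarrow\ U=v .
\end{equation}
That is, $U$ is the nominal log-likelihood ratio clipped to $[u,v]$, and the band test uses only the remainder $L$. In particular, $U,L\ge0$ where $Z\ge0$, and $U,L\le0$ where $Z\le0$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Breakdown Point}
\label{sec:breakdown}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let the observations be independent with a common distribution $H$. The \emph{worst-case error} of a test is the supremum of its error probability over $H\in\mathcal P_0\cup\mathcal P_1$.

\begin{definition}
  The band test \emph{breaks down} in a model if its worst-case error tends to one as $N\to\infty$, for every sequence of thresholds and tie-breaking rules. It is \emph{stable} if there is a sequence of thresholds for which the limit superior of the worst-case error is less than one and the error probability tends to zero for each fixed $H\in\mathcal P_0\cup\mathcal P_1$.
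\end{definition}

Repeated observations matter most when the nominals are close. In this regime, $\Delta$ is the natural scale of the radii, which leads to the following definition.

\begin{definition}
  The \emph{breakdown point} of an admissible function $f$ is
  \begin{equation*}
    \beta(f)=\lim_{\Delta_0\downarrow0}\ \inf\frac{\varepsilon}{\Delta},
  \end{equation*}
  where the infimum is taken over all models, on all sample spaces, in which $\Delta\le\Delta_0$ and the band test breaks down.
\end{definition}

The relation between $\Delta$ and the radius at which the balls begin to overlap is explained in Section~\ref{sec:discussion}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main Result}
\label{sec:main_result}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The breakdown point is characterized in terms of the constant
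\begin{equation*}
  c_f=\inf_{x>0,\;x\neq1}\frac{f(x)}{\fkl(x)}\in[0,1].
\end{equation*}

\begin{theorem*}
  For every admissible $f$,
  \begin{equation}
    \label{eq:main}
    (2-\sqrt3)\,c_f\le\beta(f)\le\min\Bigl\{8c_f,\frac12\Bigr\},
    \qquad\text{and}\qquad\beta(\fkl)=\frac12 .
  \end{equation}
  In particular, $\beta(f)>0$ if and only if $\liminf_{x\to\infty}f(x)/(x\log x)>0$. More precisely, the following statements hold.
  \begin{enumerate}
    \item[(i)] The band test is stable in every model with $\varepsilon<(2-\sqrt3)\,c_f\,\Delta$.
    \item[(ii)] For $f=\fkl$, it is stable in every model with $\varepsilon\le\Delta/2-4\Delta^2$.
    \item[(iii)] For every $\beta'>\min\{8c_f,1/2\}$, there are models on at most six points, with $\varepsilon_0=\varepsilon_1<\beta'\Delta$ and arbitrarily small $\Delta$, in which it breaks down.
  \end{enumerate}
\end{theorem*}

Informally, no admissible divergence makes the band test safe for all disjoint balls. A safety margin that is independent of the nominals exists exactly for those divergences that dominate a multiple of the KL divergence, and the KL divergence itself has the largest possible breakdown point.

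The relations \eqref{eq:main} follow directly from (i)--(iii). The growth criterion follows since $f/\fkl$ extends to a positive continuous function on $(0,\infty)$ and tends to $f(0)>0$ at zero. The three statements are proved below, after a preliminary step.

\subsection{A sufficient condition for stability}

The loss caused by discarding $U$ is measured by
\begin{equation*}
  \Lambda=\int\sqrt{p_0p_1}\,\bigl(\cosh(U/2)-1\bigr)\dd\mu .
\end{equation*}
The first lemma is a standard change of measure argument.

\begin{lemma}
  \label{lem:criterion}
  Suppose that $\Dkl(H\Vert P_i)\le\varepsilon'$ for all $H\in\mathcal P_i$, $i\in\{0,1\}$, and that $\varepsilon'<\Delta-\Lambda$. Then the band test is stable, and with a suitable threshold its worst-case error is at most
  \begin{equation}
    \label{eq:error_bound}
    \frac{\varepsilon'+N^{-1}\log2}{\Delta-\Lambda}.
  \end{equation}
\end{lemma}

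\begin{proof}
  Let $J=\Delta-\Lambda$ and
  \begin{align*}
    M_0&=E_{P_0}[e^{L/2}]=\int\sqrt{p_0p_1}\,e^{-U/2}\dd\mu,\\
    M_1&=E_{P_1}[e^{-L/2}]=\int\sqrt{p_0p_1}\,e^{U/2}\dd\mu .
  \end{align*}
  Choose the threshold $Nt$ with $t=\log(M_0/M_1)$. Then
  \begin{equation*}
    E_{P_0}[e^{(L-t)/2}]=E_{P_1}[e^{(t-L)/2}]=\sqrt{M_0M_1}\le\frac{M_0+M_1}{2}=1-J\le e^{-J}.
  \end{equation*}
  Let $H\in\mathcal P_0$. The variational inequality $E_H[g]\le\Dkl(H\Vert P_0)+\log E_{P_0}[e^g]$ shows that the positive part of $L$ is $H$-integrable and that $E_H[L-t]\le2(\varepsilon'-J)<0$. By the law of large numbers, the event $\mathcal E=\{S_N\ge Nt\}$ satisfies $H^N(\mathcal E)\to0$. Furthermore, $P_0^N(\mathcal E)\le e^{-NJ}$ by Markov's inequality, so that the data processing inequality gives
  \begin{equation*}
    N\varepsilon'\ge\Dkl(H^N\Vert P_0^N)\ge NJ\,H^N(\mathcal E)-\log2 .
  \end{equation*}
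  This is \eqref{eq:error_bound}. The case $H\in\mathcal P_1$ is symmetric.
\end{proof}

In the next two subsections, let $r=e^{U/2}$ and $\rho=e^{L/2}$. Then
\begin{equation}
  \label{eq:r_rho}
  \sqrt{p_1}=r\rho\sqrt{p_0},\qquad\sqrt{q_1}=\rho\sqrt{q_0},\qquad
  \Lambda=\frac12\int\rho\,(r-1)^2p_0\dd\mu .
\end{equation}

\subsection{Proof of statement (i)}

Both balls are contained in the KL balls of radius $\varepsilon'=\varepsilon/c_f$ around the nominals. On $\{Z\ge0\}$ it holds that $r,\rho\ge1$, and hence
\begin{align*}
  (r-1)\sqrt{p_0}&=(\sqrt{q_0}-\sqrt{p_0})+\frac{\sqrt{p_1}-\sqrt{q_1}}{\rho}
  \le\sum_{i=0}^1\bigl|\sqrt{q_i}-\sqrt{p_i}\bigr| ,\\
  \rho\,(r-1)\sqrt{p_0}&\le(r\rho-1)\sqrt{p_0}=\bigl|\sqrt{p_1}-\sqrt{p_0}\bigr| .
\end{align*}
Multiplying the two inequalities yields
\begin{equation*}
  2\sqrt{p_0p_1}\,\bigl(\cosh(U/2)-1\bigr)\le\bigl|\sqrt{p_1}-\sqrt{p_0}\bigr|\sum_{i=0}^1\bigl|\sqrt{q_i}-\sqrt{p_i}\bigr| .
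\end{equation*}
Both sides are invariant under exchanging the hypotheses, so the bound also holds on $\{Z<0\}$. By \eqref{eq:kl_bounds}, $\int(\sqrt{q_i}-\sqrt{p_i})^2\dd\mu\le\varepsilon'$, and the Cauchy--Schwarz inequality gives $\Lambda\le\sqrt{2\varepsilon'\Delta}$. If $\varepsilon'<(2-\sqrt3)\Delta$, then $\varepsilon'<\Delta-\sqrt{2\varepsilon'\Delta}$ and Lemma~\ref{lem:criterion} applies. \qed

\subsection{Proof of statement (ii)}

For $f=\fkl$, the conditions \eqref{eq:kkt} state that $\log(q_0/p_0)$ and $-\log(q_1/p_1)$ are increasing affine functions of $\delta^*$. Their sum is $U$. Consequently, there are $s\in(0,1)$ and $K>0$ such that
\begin{equation}
  \label{eq:kl_lfds}
  Kq_0=e^{sU}p_0,\qquad Kq_1=e^{-(1-s)U}p_1 ,
\end{equation}
which is the form of the least favorable densities found in \cite{Gul2017}. Define
\begin{equation*}
  e_i=\int\fkl(Kq_i/p_i)\,p_i\dd\mu=K\Dkl(Q_i\Vert P_i)+\fkl(K).
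\end{equation*}
The sharp constant rests on the following inequality.

\begin{lemma}
  \label{lem:sharp}
  It holds that $\Lambda\le\max\{e_0,\,e_1,\,\Delta/2\}$.
\end{lemma}

To deduce (ii) from the lemma, $K$ needs to be bounded. By \eqref{eq:kl_lfds},
\begin{equation*}
  -\log K=(1-s)\Dkl(Q_0\Vert P_0)+s\Dkl(Q_1\Vert P_1)+s(1-s)\int U(q_1-q_0)\dd\mu .
\end{equation*}
The last integrand is nonnegative by \eqref{eq:regions}, so $K\le1$. On the other hand,
\begin{equation*}
  K\ge K\int q_0^{1-s}q_1^s\dd\mu=\int p_0^{1-s}p_1^s\dd\mu\ge1-2\Delta .
\end{equation*}
The last step holds because $s\mapsto1-\int p_0^{1-s}p_1^s\dd\mu$ is concave and nonnegative on $[0,1]$ and equals $\Delta$ at $s=1/2$. With \eqref{eq:kl_bounds}, it follows that $e_i\le\varepsilon+4\Delta^2\le\Delta/2$. Lemma~\ref{lem:sharp} now gives $\Delta-\Lambda\ge\Delta/2>\varepsilon$, and (ii) follows from Lemma~\ref{lem:criterion}.

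\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
  Exchanging the hypotheses replaces $s$ by $1-s$, so it can be assumed that $s\ge1/2$. Define
  \begin{equation*}
    A(t)=\frac{2\fkl(e^{st})}{(e^{t/2}-1)^2},\quad
    B(t)=\frac{2e^t\fkl(e^{-(1-s)t})}{(e^{t/2}-1)^2},\quad
    G=\Bigl(\frac{r\rho-1}{r-1}\Bigr)^2 .
  \end{equation*}
  Points with $U=0$ have $Z=0$ and contribute to none of the four quantities in the lemma. With $\mathrm d\omega=\frac12(r-1)^2p_0\dd\mu$, it follows from \eqref{eq:r_rho} that
  \begin{equation*}
    \Lambda=\int\rho\dd\omega,\quad e_0=\int A(U)\dd\omega,\quad
    e_1=\int\rho^2B(U)\dd\omega,\quad\Delta=\int G\dd\omega .
  \end{equation*}
  It therefore suffices to find constants $\kappa_0,\kappa_1,\kappa\ge0$ with $\kappa_0+\kappa_1+2\kappa=1$ such that
  \begin{equation}
    \label{eq:pointwise}
    \rho\le\kappa_0A(U)+\kappa_1\rho^2B(U)+\kappa G
  \end{equation}
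  holds pointwise. Recall from \eqref{eq:regions} that $U=u$ if $\rho<1$ and $U=v$ if $\rho>1$. Three properties of $A$ and $B$ are needed.

  \medskip\noindent
  \emph{(a) For all $t\ne0$ and every value of $s$, $A(t)+B(t)\ge2$.}

  The convex function $q\mapsto\fkl(q)+e^t\fkl(qe^{-t})$ is minimal at $q=e^{t/2}$, where it equals $(e^{t/2}-1)^2$. Taking $q=e^{st}$ proves the claim.

  \medskip\noindent
  \emph{(b) If $0<\xi\le2$ and $A(t_0)\ge\xi$, then $A(t)\ge\xi$ for all $t\le t_0$.}

  The function $A$ extends analytically to $t=0$ with $A(0)=4s^2$, and
  \begin{equation*}
    (e^{t/2}-1)^2\bigl(A(t)-\xi\bigr)=2-\xi+2\xi e^{t/2}+2(st-1)e^{st}-\xi e^t .
  \end{equation*}
  A sum $\sum_j\pi_j(t)e^{\lambda_jt}$ with distinct real $\lambda_j$ and nonzero real polynomials $\pi_j$ has at most $\sum_j(\deg\pi_j+1)-1$ real zeros, counted with multiplicity \cite[Part~V, Problem~75]{PolyaSzego}. The right-hand side thus has at most four zeros, so that $A-\xi$ has at most two. Since $A(-\infty)=2$ and $A(+\infty)=0$, their number is odd if $\xi<2$. Hence there is exactly one, and the claim follows. The case $\xi=2$ is obtained by letting $\xi\uparrow2$. In particular, $A(0)\ge1$ implies $A(u)\ge1$.

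  \medskip\noindent
  \emph{(c) Let $R=e^{v/2}$, define $s^*$ by $e^{s^*v}=(1+R^2)/2$, and let $A^*,B^*$ be the values of $A(v),B(v)$ for $s=s^*$. Then $A^*B^*\ge1$ and}
  \begin{equation}
    \label{eq:Astar}
    A^*\ge\begin{cases}
      (R+1)/2, & 1<R\le3,\\[0.5ex]
      2+\bigl(\frac{R-3}{2R}\bigr)^2, & R>3 .
    \end{cases}
  \end{equation}

  Let $y=(R^2-1)/(R^2+1)$. Dividing numerators and denominators by $1+R^2$ shows that $A^*=I_-/I$ and $B^*=I_+/I$, where
  \begin{gather*}
    I_-=\int_0^y\frac{\tau\dd\tau}{1-\tau}=\log\frac{1+R^2}{2}-y,\qquad
    I_+=\int_0^y\frac{\tau\dd\tau}{1+\tau},\\
    I=\int_0^y\frac{\tau\dd\tau}{\sqrt{1-\tau^2}}=\frac{(R-1)^2}{1+R^2}.
  \end{gather*}
  The Cauchy--Schwarz inequality gives $I^2\le I_-I_+$, that is, $A^*B^*\ge1$. Next,
  \begin{equation*}
    \frac{\mathrm d}{\mathrm dR}\Bigl(I_--\frac{R+1}{2}\,I\Bigr)=\frac{(R-1)^2(1+2R-R^2)}{2(1+R^2)^2}.
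  \end{equation*}
  The function in parentheses therefore first increases and then decreases. It vanishes at $R=1$ and equals $\log5-8/5>0$ at $R=3$, which proves \eqref{eq:Astar} for $R\le3$. Finally, $A^*$ is a weighted mean of the increasing function $\sqrt{(1+\tau)/(1-\tau)}$ over $[0,y]$, so it increases with $R$. Evaluating it at $R=3$ and $R=4$ gives
  \begin{align*}
    A^*&\ge(10\log5-8)/4>2.02>2+\tfrac1{64} &&\text{for }3\le R\le4,\\
    A^*&\ge(17\log8.5-15)/9>2.37>2+\tfrac14 &&\text{for }R\ge4,
  \end{align*}
  which proves \eqref{eq:Astar} for $R>3$.

  \medskip\noindent
  \emph{Case 1: $s\le s^*$.} Choose $\kappa_0=\kappa_1=1/2$ and $\kappa=0$, so that \eqref{eq:pointwise} reads $A+\rho^2B\ge2\rho$. For $\rho=1$, this is (a). For $\rho<1$, (a) and $A(u)\ge1$ give
  \begin{equation*}
    A+\rho^2B=\rho^2(A+B)+(1-\rho^2)A\ge1+\rho^2\ge2\rho .
  \end{equation*}
  For $\rho>1$ and $B(v)\ge1$, similarly, $A+\rho^2B=A+B+(\rho^2-1)B\ge1+\rho^2$.

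  It remains to treat $\rho>1$ and $B(v)<1$. For fixed $v$, regard $A(v)$ and $B(v)$ as functions of $s$. They are proportional to
  \begin{equation*}
    \int_0^{sv}\tau e^\tau\dd\tau\qquad\text{and}\qquad\int_{sv}^v(v-\tau)e^\tau\dd\tau .
  \end{equation*}
  Both integrands are log-concave on $(0,v)$. Hence both integrals are log-concave in $s$ \cite{Prekopa1973}, and so is their product. At parameter value zero, $A(v)=0$ and thus $B(v)\ge2$. By continuity, there is an $s'\in(0,s)$ at which $B(v)=1$ and, by (a), $A(v)\ge1$. The product $A(v)B(v)$ is at least one at $s'$ and at $s^*$, and therefore also at $s\in[s',s^*]$. Consequently, $A+\rho^2B\ge2\rho\sqrt{AB}\ge2\rho$.

  \medskip\noindent
  \emph{Case 2: $s>s^*$.} Let $\xi=\min\{(R+1)/2,\,2\}$ and choose
  \begin{equation*}
    \kappa_0=\frac1{2\xi-1},\qquad\kappa_1=0,\qquad\kappa=\frac{\xi-1}{2\xi-1},
  \end{equation*}
  so that $\kappa_0+2\kappa=\kappa_0\xi+\kappa=1$. Since $A(v)$ increases with $s$, it holds that $A(v)\ge A^*\ge\xi$, and (b) shows that $A(U)\ge\xi$ everywhere. Moreover,
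  \begin{equation*}
    G=\Bigl(1+\frac{r(\rho-1)}{r-1}\Bigr)^2\ge1
  \end{equation*}
  because $(\rho-1)(r-1)\ge0$. This proves \eqref{eq:pointwise} for $\rho\le1$.

  For $\rho>1$, write $G=(1+\zeta(\rho-1))^2$ with $\zeta=R/(R-1)$. If $R\le3$, then $\kappa=1/(2\zeta)$, so $\kappa G\ge\kappa+\rho-1$ and \eqref{eq:pointwise} follows. If $R>3$, then $\kappa_0=\kappa=1/3$. Maximizing a quadratic in $\rho$ and using \eqref{eq:Astar} gives
  \begin{equation*}
    3\rho-G\le2+\Bigl(\frac3{2\zeta}-1\Bigr)^2=2+\Bigl(\frac{R-3}{2R}\Bigr)^2\le A(v),
  \end{equation*}
  which is again \eqref{eq:pointwise}.
\end{proof}

\subsection{Proof of statement (iii)}

The models constructed here combine rare outcomes with two frequent outcomes that are individually almost uninformative. The least favorable distributions spend nearly the whole radius on making the frequent outcomes indistinguishable, so that the band test ignores them. The true distribution can then spend the same radius on the rare outcomes.

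\begin{lemma}
  \label{lem:construction}
  Let $W=\{\pm1,\dots,\pm k\}$. For $j\in W$, let $m_j,x_j>0$ with $m_j\ne m_{-j}$, and let $z_j=\log(m_{-j}/m_j)$. Suppose that
  \begin{equation}
    \label{eq:drift}
    \sum_{j\in W}m_jx_jz_j\ge0 ,
  \end{equation}
  and define
  \begin{equation*}
    C=\sum_{j\in W}m_jf(x_j),\qquad T=\sum_{j=1}^k(\sqrt{m_j}-\sqrt{m_{-j}})^2 .
  \end{equation*}
  Then, for every $\beta'>C/(C+T)$, there are models on $2k+2$ points, with $\varepsilon_0=\varepsilon_1<\beta'\Delta$ and arbitrarily small $\Delta$, in which the band test breaks down.
\end{lemma}

\begin{proof}
  After slightly increasing an $x_j$ with $z_j>0$, it can be assumed that \eqref{eq:drift} is strict. Fix $C'>C$ with $C'/(C'+T)<\beta'$. Let $M=\sum_jm_j$ and, for small $w>0$, let $\theta=\sqrt{2C'w}$. Add two points $\pm\star$ to $W$ and set
  \begin{equation*}
    p_0(j)=wm_j\quad(j\in W),\qquad p_0(\pm\star)=\tfrac12(1-wM)(1\mp\theta).
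  \end{equation*}
  Let $P_1$ be the mirror image of $P_0$, that is, $p_1(j)=p_0(-j)$ for all points. Then $Z(j)=z_j$ on $W$ and $Z(\pm\star)=\pm\gamma$, where $\gamma=\log\frac{1+\theta}{1-\theta}$.

  The saddle point can be written down explicitly. Let $\pi=P_0(Z>0)$, $a=(1-\pi+\pi e^\gamma)^{-1}$, and $b=ae^\gamma$. Define
  \begin{equation*}
    (\delta^*,q_0)=\begin{cases}(0,\,ap_0), & Z<0,\\(1,\,bp_0), & Z>0,\end{cases}
  \end{equation*}
  let $Q_1$ be the mirror image of $Q_0$, and set $\varepsilon_0=\varepsilon_1=D_f(Q_0\Vert P_0)$. Then $L=Z-\gamma\operatorname{sgn}Z$. For small $w$, this function vanishes at $\pm\star$ and has the sign of $Z$ on $W$. Hence \eqref{eq:kkt} holds with $\nu_0=\nu_1=1/(f'(b)-f'(a))$, and $(\delta^*,Q_0,Q_1)$ is a saddle point. Since $Q_0\ne Q_1$, its value is less than one, so the balls are disjoint.

  As $w\to0$, it holds that $\pi\to1/2$, $a=1-\theta+o(\theta)$, and $b=1+\theta+o(\theta)$. By \eqref{eq:normalization},
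  \begin{align*}
    \varepsilon&=(1-\pi)f(a)+\pi f(b)=C'w+o(w),\\
    \Delta&=wT+(1-wM)\bigl(1-\sqrt{1-\theta^2}\bigr)=(C'+T)w+o(w).
  \end{align*}
  Thus $\varepsilon<\beta'\Delta$ for small $w$.

  Now let $h_0(j)=x_jp_0(j)$ on $W$, and let $h_0$ be the constant multiple of $p_0$ on $\{\pm\star\}$ that makes $H_0$ a distribution. This multiple is $1+O(w)$. For small $w$,
  \begin{gather*}
    D_f(H_0\Vert P_0)=Cw+O(w^2)<\varepsilon,\\
    E_{H_0}[L]=w\Bigl(\sum_{j\in W}m_jx_jz_j+O(\gamma)\Bigr)>0 .
  \end{gather*}
  The mirror image $H_1$ of $H_0$ belongs to $\mathcal P_1$ and satisfies $E_{H_1}[L]<0$. A band test with a nonpositive threshold errs under $H_0$ whenever $S_N>0$, and one with a positive threshold errs under $H_1$ whenever $S_N<0$. Both probabilities tend to one.
\end{proof}

Lemma~\ref{lem:construction} is applied twice. First, let $k=1$, $m_{\pm1}=1\mp\tau$, and $x_j=1/m_j$. Then \eqref{eq:drift} holds with equality. As $\tau\downarrow0$, both $C$ and $T$ equal $\tau^2+o(\tau^2)$, so $C/(C+T)\to1/2$.

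Second, fix a positive $x\ne1$ and let $k=2$. Choose
\begin{equation*}
  m_1=1,\quad m_{-1}=\sqrt x,\quad m_{\pm2}=\sigma(1\mp\tau),\quad
  x_1=x,\quad x_{-1}=x_{\pm2}=1 .
\end{equation*}
The first pair contributes $g=\frac12(x-\sqrt x)\log x>0$ to \eqref{eq:drift}, and the second pair contributes $-2\sigma\tau\log\frac{1+\tau}{1-\tau}$. Choose $\sigma>0$ such that the two cancel. Then $C=f(x)$ and, as $\tau\downarrow0$,
\begin{equation*}
  T\to(x^{1/4}-1)^2+\frac g4\ge\frac{\fkl(x)}{8}.
\end{equation*}
For $x>1$, the inequality holds because $2g-\fkl(x)=x-1-\sqrt x\log x\ge0$. For $x<1$, it follows from
\begin{equation*}
  \fkl(x)=\int_{\sqrt x}^14y\log\frac1y\dd y\le2(1-\sqrt x)^2\le8(1-x^{1/4})^2 .
\end{equation*}
The limit of $C/(C+T)$ is therefore at most $8f(x)/\fkl(x)$. Taking the infimum over $x$ completes the proof of (iii) and of the theorem. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
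\section{Discussion}
\label{sec:discussion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The theorem divides the commonly used divergences into two classes. For the $\alpha$-divergences, which are given by $f''(x)=x^{\alpha-2}$, the breakdown point is positive if and only if $\alpha\ge1$. The $\chi^2$-divergence, for instance, has $c_f=1/2$. For the squared Hellinger distance, the reverse KL divergence, and the Jensen--Shannon divergence, the breakdown point is zero. In these cases the single sample design does not remove the known sensitivity of the nominal test \cite{LeCam1986,Modak2025}. Superlinear growth of $f$, which excludes gross outliers, is not sufficient either. A function that grows like $x\sqrt{\log x}$ still has breakdown point zero.

The scale $\Delta$ can be related to the radius at which two balls of equal size begin to overlap. For KL balls, this radius is the Chernoff information. It is at least $-\log(1-\Delta)$, with equality for mirror symmetric nominals. Hence, in the symmetric setting of \cite{Levy2009} and for close nominals, exactly one half of the range of feasible radii is guaranteed to be safe. No admissible $f$ does better in this sense. In the four-point models used for the bound $1/2$, all likelihood ratios are close to one. Minimizing pointwise over $h$ then shows that
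\begin{equation*}
  D_f(H\Vert P_0)+D_f(H\Vert P_1)\ge(2-o(1))\Delta
\end{equation*}
for all $H$, as $w\to0$ and then $\tau\to0$. The band test thus breaks down although the balls would still be disjoint if their radii were almost doubled.

These models also show that the failure cannot be repaired by combining the values $L(X_n)$ in a different way. With $x_j=1/m_j$, the distributions $H_0$ and $H_1$ agree on $W$, and $L$ vanishes outside of $W$. The least favorable likelihood ratio then has the same distribution under both hypotheses.

The missing information is contained in $U$, which the single sample test exploits through its randomization and which is lost when likelihood ratios are multiplied; compare \cite{Gul2017}. The testing problem itself remains solvable. In every model,
\begin{equation*}
  \sup_{H\in\mathcal P_0}E_H[\delta^*]=E_{Q_0}[\delta^*]<E_{Q_1}[\delta^*]=\inf_{H\in\mathcal P_1}E_H[\delta^*],
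\end{equation*}
so that, by Hoeffding's inequality, thresholding the average of $\delta^*(X_n)$ gives an exponentially small worst-case error. For KL balls, even the nominal test has a better guarantee than the band test. The proof of Lemma~\ref{lem:criterion} with $L=Z$ and $U=0$ shows that it is stable whenever $\varepsilon<\Delta$.

Some questions are left open. The exact value of $\beta(f)$ is not determined for divergences such as $\chi^2$, and designs with unequal error weights are not covered. Moreover, stability is weaker than uniform consistency. The bound \eqref{eq:error_bound} is of order $\varepsilon/(c_f\Delta)$ for small radii and large $N$, but it is not claimed that the worst-case error tends to zero.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Example}
\label{sec:example}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

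The example in \cite{Fauss2018} uses KL balls with radii $0.03$ and $0.02$ around the Gaussian nominals $\mathcal N(-1,1)$ and $\mathcal N(1,2)$. Here $\Delta\approx0.304$ and $(2-\sqrt3)\Delta>0.08$. By statement (i), the band test of that example is stable on the original balls.

For larger radii, breakdown occurs with Gaussian nominals as well. Let $P_0=\mathcal N(-1,1)$ and $P_1=\mathcal N(1,1)$, whose KL balls are disjoint for all $\varepsilon<1/2$. For $c>0$, let $\psi(x)$ denote $x$ clipped to $[-c,c]$. The saddle point \cite{Levy2009} is
\begin{equation*}
  \delta^*=\frac{\psi+c}{2c},\qquad q_0=\frac{e^{\psi}p_0}{K},\qquad q_1=\frac{e^{-\psi}p_1}{K},
\end{equation*}
so that $L(x)=2(x-\psi(x))$. With $\Phi$ denoting the standard normal distribution function, the normalizing constant and the common radius are
\begin{align*}
  K&=e^{-c}\Phi(1-c)+e^{-1/2}\bigl(2\Phi(c)-1\bigr)+e^c\Phi(-1-c),\\
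  \varepsilon&=-\log K-\frac cK\bigl(e^{-c}\Phi(1-c)-e^c\Phi(-1-c)\bigr).
\end{align*}
The smallest KL divergence from $P_0$ at which the mean of $L$ becomes nonnegative is $\Gamma=-\log\min_{t\ge0}E_{P_0}[e^{tL}]$, and it is attained by exponential tilting. By symmetry and the arguments in Section~\ref{sec:main_result}, the band test is stable if $\varepsilon<\Gamma$ and breaks down if $\varepsilon>\Gamma$.

Numerically, $c=1.15$ gives $\varepsilon\approx0.280$ and $\Gamma\approx0.298$, whereas $c=1.2$ gives $\varepsilon\approx0.295$ and $\Gamma\approx0.285$. In the second model, the radius is less than $60\%$ of its largest feasible value. The band test is minimax optimal for the equivalent bands at every sample size, and yet its worst-case error on the balls tends to one.

\end{document}
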